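\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\SO}{\mathbb{SO}(3)}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\I}{\mathbf{I}_3}
\newcommand{\sk}[1]{[#1]_{\times}}

\begin{document}

\title{Global Fixed-Time Tracking of Persistently Excited Trajectories for VTOL-UAVs without Velocity Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Vertical Take-Off and Landing Unmanned Aerial Vehicle (VTOL-UAV) that has lost its gyroscope and its velocity sensor must be flown from pose measurements alone. For this problem, Hashim proposed a controller with a stated guarantee of almost global exponential stability. This paper obtains a global, uniform and fixed-time guarantee. The desired trajectory is known in advance, has bounded angular velocity and inputs, and satisfies an excitation condition on windows of length $h$. The thrust is nonnegative, and the inputs have no upper limit. Without perturbations, the closed loop error vanishes within time $6h$ from every initial state and never exceeds a fixed multiple of its initial value. The closed loop is therefore uniformly globally exponentially stable at every rate. Any $h>0$ is allowed if the desired thrust is bounded away from zero. Input-to-state stability with a linear gain holds for sufficiently small attitude noise, torque disturbances and parameter errors, together with bounded additive position noise and force disturbances of any size. The excitation condition is shown to be necessary even for local uniform exponential tracking with full state information. Bounded thrust rules out a uniform global exponential bound, and a bounded-thrust variant is shown to be globally finite-time stable in the unperturbed case.
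\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{mall} aerial vehicles can recover their attitude and position from camera images of known landmarks. Their angular and linear velocities usually come from a gyroscope and a satellite receiver, and either may fail in flight. Hashim \cite{hashim} designed an observer-based controller for a VTOL-UAV in six degrees of freedom that needs neither velocity. The main theorem of that work \cite[Theorem 2]{hashim} states uniform almost global exponential stability for an exact model and noise-free measurements. It excludes a set of initial attitudes, and the constants in its proof depend on the solution. This dependence cannot be removed, because the thrust of that controller is bounded (see Proposition \ref{prop:growth}).

Other velocity-free results cover a part of the vehicle or a part of the state space. Global asymptotic tracking is known for the planar aircraft \cite{do}, and for the spatial vehicle when only the linear velocity is missing \cite{abdessameud}. For the attitude subsystem there are global hybrid \cite{wang}, global finite-time \cite{gui} and fixed-time \cite{zou} designs, as well as a globally exponentially convergent observer for bounded angular velocity \cite{berkane}. A recent output feedback for the complete quadrotor is semi-global \cite{kim}.

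When velocities are measured, geometric control gives almost global exponential convergence \cite{lee,lopez}, and hybrid control gives robust global asymptotic tracking \cite{casau15,naldi}. The exponential design in \cite{casau19} takes the angular velocity as an input. Practical tracking through free fall is treated in \cite{willebeek}. The closest recent guarantee for the complete dynamics is due to Martins, Cardeira and Oliveira \cite{martins}, who obtain robust global asymptotic and semi-global exponential tracking by saturated state feedback. We are not aware of a controller for the complete dynamics whose exponential rate and overshoot constant are both independent of the initial state.

\paragraph*{Contributions}
Consider a known feasible trajectory with bounded angular velocity and inputs, and a vehicle with nonnegative thrust. The inputs have no upper limit unless stated otherwise.
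\begin{itemize}
\item[(1)] A damping law driven by the measured attitude brings any angular velocity into a fixed ball in a fixed time, despite small measurement noise. Two pose samples then determine the full state, exactly so in the unperturbed case (Theorem \ref{thm:obs}).
\item[(2)] Under an excitation condition with window $h$, the unperturbed closed loop settles in time $6h$ from every state of the vehicle and the controller, with an overshoot linear in the initial error (Theorem \ref{thm:main}).
\item[(3)] The same theorem gives a global input-to-state bound with a linear gain. Attitude noise, relative position errors, torque disturbances and parameter errors must be small. Additive position noise and force disturbances need only be bounded.
\item[(4)] The excitation condition is necessary. Hence every such trajectory that can be tracked locally and uniformly exponentially, by any means, can be tracked globally in fixed time from the pose alone (Theorem \ref{thm:nec}).
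\item[(5)] With bounded thrust, no uniform global exponential bound is possible (Proposition \ref{prop:growth}). Under the excitation condition, global finite-time stability of the unperturbed loop is still achieved (Corollary \ref{cor:sat}).
\end{itemize}

Several ingredients come from earlier work. Periodic output feedback that alternates observation and steering was used by Coron \cite{coron} for local stabilization, and by Shim and Teel \cite{shim} for semi-global practical stabilization. The damping law combines the passive filter of Lizarralde and Wen \cite{lizarralde} with dynamic scaling \cite{praly,astolfi}. The use of the inertial angular momentum follows \cite{salcudean}, and estimation by inverting sampled outputs follows \cite{moraal}. The maneuvers rely on the flatness of the vehicle \cite{mellinger}, and the excitation condition is a uniform, time-varying relative of Brammer's condition for positive controls \cite{brammer}. Discontinuous choices are made only at sampling times, as in \cite{clarke}, which avoids the topological obstruction of \cite{bhat}. The new technical steps are the fixed-time damping estimate (Lemma \ref{lem:brake}) and a family of maneuvers with bounded torque and with a thrust correction proportional to the error (Lemma \ref{lem:trans}).

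\paragraph*{Structure}
Section \ref{sec:pre} fixes the notation, and Section \ref{sec:prob} describes the model and the assumptions. Section \ref{sec:obs} develops the observer. Section \ref{sec:ctrl} contains the controller, the main theorem and its converse. Section \ref{sec:impl} lists the steps of one control cycle, and Section \ref{sec:con} concludes. The main symbols are collected in Table \ref{tab:nom}.

\begin{table}[t]
\centering
\caption{Nomenclature}\label{tab:nom}
\begin{tabular}{ll}
\toprule
$x=(R,\Omega,P,V)$ & Attitude, angular velocity, position and linear velocity\\
$x_d$, $\hat x$, $x^*$ & Desired, estimated and planned state\\
$\T$, $f$, $n=R^\top e_3$ & Torque, thrust per unit nominal mass, and thrust axis\\
$R_y$, $P_y$ & Measured attitude and position\\
$p$, $v$ & Position and linear velocity tracking errors\\
$\tilde x$, $\xi$, $\chi=(\tilde x,\xi)$ & Tracking error, controller state and closed loop error\\
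$\nu$, $w$ & Sizes of the small and of the arbitrary bounded perturbations\\
$h$, $\mu$ & Excitation window and level\\
$\tau_k$, $s_k$, $a_k$ & Starting times of the three phases of cycle $k$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\langle A,B\rangle={\rm Tr}\{A^\top B\}$. The norm of a tuple is the sum of the norms of its entries. The standard basis of $\RR^3$ is $e_1,e_2,e_3$, and $(a)_+=\max\{a,0\}$. Differential equations, and bounds on inputs and derivatives, are understood almost everywhere.

Let $\SO$ be the group of rotation matrices. Define $\sk{y}z=y\times z$, let $\mathbf{vex}$ be the inverse of $\sk{\cdot}$, and put $\Upsilon(A)=\frac12\mathbf{vex}(A-A^\top)$. For $y\in\RR^3$, $A\in\RR^{3\times3}$ and $R\in\SO$,
\begin{equation}\label{eq:id}
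\sk{Ry}=R\sk{y}R^\top,\qquad \langle A,\sk{y}\rangle=2\Upsilon(A)^\top y,\qquad \Upsilon(R^\top A)=R^\top\Upsilon(AR^\top).
\end{equation}
Also $\|\sk{y}\|=\sqrt2\|y\|$, and
\begin{equation}\label{eq:dist}
\|\exp(\sk{\theta})-\I\|=2\sqrt2\sin(\|\theta\|/2),\qquad \|\theta\|\le\pi .
\end{equation}
In particular, any two rotations are at distance less than $3$.

\section{Problem Formulation and Measurements}\label{sec:prob}

We use the model of \cite{hashim} with disturbances $d_1$ and $d_2$ added:
\begin{align}
\dot R&=-\sk{\Omega}R, & J\dot\Omega&=\sk{J\Omega}\Omega+\T+d_1,\label{eq:rot}\\
\dot P&=V, & \dot V&=ge_3-\frac{m_0}{m}fn+d_2,\qquad n=R^\top e_3.\label{eq:tra}
\end{align}
Here $J$ is the symmetric positive definite inertia matrix and $m$ is the mass. The controller knows nominal values $J_0$ and $m_0$, and it commands the torque $\T\in\RR^3$ and the thrust $m_0f\ge0$. A solution is called \emph{nominal} if $J=J_0$, $m=m_0$ and $d_1=d_2=0$. The inertial angular momentum satisfies
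\begin{equation}\label{eq:H}
H=R^\top J\Omega,\qquad \dot H=R^\top(\T+d_1),
\end{equation}
so solutions do not escape under bounded inputs.

\subsection{Pose Measurements}

The only measurements are
\begin{equation}\label{eq:meas}
R_y=N(t)R,\qquad P_y=P+D(t)(P-P_d)+d_3(t),
\end{equation}
where $N(t)\in\SO$, $D(t)\in\RR^{3\times3}$, and $P_d$ is the desired position. The perturbation signals are unknown measurable functions of time. Define
\begin{align*}
\nu&=\|J-J_0\|+\Big|\frac{m_0}{m}-1\Big|+\sup_t\big(\|N-\I\|+\|D\|+\|d_1\|\big),\\
w&=\sup_t\big(\|d_2\|+\|d_3\|\big).
\end{align*}
Let $j_1$ be half the smallest eigenvalue of $J_0$, and let $j_2$ be twice the largest. We always assume $\nu\le\min\{1,j_1\}$, so the eigenvalues of $J$ lie in $[j_1,j_2]$.

\begin{rem}
The term $D$ accounts for reconstruction from landmarks. In \cite{hashim}, $P_y=p_c-R_y^\top z_c$, where $p_c$ is the center of the landmarks and $z_c=R(p_c-P)+d_c$ is its measurement with error $d_c$. This has the form \eqref{eq:meas} with $D=R_y^\top R-\I$ and $d_3=D(P_d-p_c)-R_y^\top d_c$. The signal $d_3$ is bounded whenever $P_d$ and $d_c$ are, however far the vehicle is from the landmarks.
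\end{rem}

\subsection{Desired Trajectory}

\begin{assum}\label{as:ref}
The desired trajectory $x_d=(R_d,\Omega_d,P_d,V_d)$ is a known nominal solution on $[0,\infty)$ with measurable inputs $\T_d$ and $f_d\ge0$. There is $B_d>0$ such that $\|\Omega_d\|,\|\T_d\|,f_d\le B_d$.
\end{assum}

Put $n_d=R_d^\top e_3$, $p=P-P_d$, $v=V-V_d$ and $\tilde x=(R-R_d,\Omega-\Omega_d,p,v)$. The rotational errors used in \cite{hashim} are $RR_d^\top-\I$ and $\Omega-RR_d^\top\Omega_d$. They give an equivalent measure of the error, because $\Omega_d$ is bounded.

For $h>0$ let $\varphi(s)=[h-s,\ 1]^\top$. Every nominal solution satisfies $\ddot p=-(fn-f_dn_d)$, which gives the following identity of $3\times2$ matrices:
\begin{equation}\label{eq:moment}
[p,\ v](t+h)=[p+hv,\ v](t)-\int_0^h(fn-f_dn_d)(t+s)\,\varphi(s)^\top ds .
\end{equation}

\begin{assum}[Excitation]\label{as:pe}
There are $h,\mu>0$ such that, for all $t\ge0$ and all $X\in\RR^{3\times2}$ with $\|X\|=1$,
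\begin{equation}\label{eq:pe}
\int_0^h\Big(f_d(t+s)+\big(n_d(t+s)^\top X\varphi(s)\big)_+\Big)ds\ge2\mu .
\end{equation}
\end{assum}

In each window, either the desired thrust has a positive average or the thrust axis sweeps through enough directions. Permanent free fall at a constant attitude violates the condition.

\begin{rem}\label{rem:flat}
If $\inf f_d>0$, then Assumption \ref{as:pe} holds for every $h>0$. This covers the usual setting, in which a position $P_d$ is given with bounded derivatives of orders two to four and with $\inf\|ge_3-\ddot P_d\|>0$. Indeed, set $f_d=\|ge_3-\ddot P_d\|$ and $n_d=(ge_3-\ddot P_d)/f_d$, and solve $\dot R_d^\top=\sk{n_d\times\dot n_d}R_d^\top$ with $R_d(0)^\top e_3=n_d(0)$. Then $R_d^\top e_3=n_d$, and both $\Omega_d=R_d(n_d\times\dot n_d)$ and $\dot\Omega_d=R_d(n_d\times\ddot n_d)$ are bounded. Thus Assumption \ref{as:ref} holds as well.
\end{rem}

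Unless stated otherwise, $C$ denotes a positive constant that may change from line to line and depends only on $J_0$, $B_d$, $h$, $\mu$ and any bounds named in the statement at hand. It never depends on the initial time, the initial state, $\nu$ or $w$. The first lemma compares two solutions, only one of which needs a bounded angular velocity.

\begin{lem}\label{lem:comp}
On an interval of length at most $3h$, let $x$ solve \eqref{eq:rot}--\eqref{eq:tra} with inputs $(\T,f)$. Let $\bar x$ be a nominal solution with inputs $(\bar\T,\bar f)$ and $\|\bar\Omega\|,\|\bar\T\|\le B$. Put $\rho=\|R-\bar R\|+\|\Omega-\bar\Omega\|$ and $\sigma=\|P-\bar P\|+\|V-\bar V\|$. For every $t'$ in the interval,
\begin{align}
\sup\rho&\le C\big(\rho(t')+\sup\|\T-\bar\T\|+\nu\big),\label{eq:c1}\\
\sup\sigma&\le C\big(\sigma(t')+\sup|f-\bar f|+(\nu+\sup\rho)\sup|\bar f|+w\big).\label{eq:c2}
\end{align}
\end{lem}

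\begin{proof}
The pair $(\bar R,\bar\Omega)$ solves \eqref{eq:rot} with the true inertia, no disturbance, and the torque $\bar\T_J=J\dot{\bar\Omega}-\sk{J\bar\Omega}\bar\Omega$. This torque satisfies $\|\bar\T_J-\bar\T\|\le C\nu$. With $\bar H=\bar R^\top J\bar\Omega$, one has
\begin{align}
\tfrac{d}{dt}(R^\top\bar R)&=R^\top\sk{\Omega-\bar\Omega}\bar R,\label{eq:rel}\\
\tfrac{d}{dt}(H-\bar H)&=R^\top(\T+d_1-\bar\T_J)+(R-\bar R)^\top\bar\T_J,\nonumber\\
J(\Omega-\bar\Omega)&=R(H-\bar H)+(R-\bar R)\bar H.\nonumber
\end{align}
Since $\bar H$ is bounded, the last identity shows that $\rho_1=\|R^\top\bar R-\I\|+\|H-\bar H\|$ satisfies $\rho/C\le\rho_1\le C\rho$. The first two then give $|\dot\rho_1|\le C(\rho_1+\|\T-\bar\T\|+\nu)$. Gronwall's inequality, in both time directions, proves \eqref{eq:c1}. Integrating
\[
\dot V-\dot{\bar V}=-\frac{m_0}{m}(f-\bar f)n-\Big(\frac{m_0}{m}-1\Big)\bar fn-\bar f(n-\bar n)+d_2
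\]
twice proves \eqref{eq:c2}.
\end{proof}

\section{Nonlinear Observer Design}\label{sec:obs}

This section uses only Assumption \ref{as:ref}, and $h>0$ is arbitrary. For a number $\delta\in(0,h/2]$ chosen below, set
\[
\tau_k=3kh,\qquad s_k=\tau_k+h-\delta,\qquad a_k=\tau_k+h,\qquad k=0,1,\dots
\]
Cycle $k$ consists of a damping phase $[\tau_k,s_k)$, an observation phase $[s_k,a_k)$ and a steering phase $[a_k,\tau_{k+1})$. The controller state $\xi$ is right-continuous and is overwritten at the start of each phase. Its state space is as follows:
\begin{equation}\label{eq:xi}
\xi=\begin{cases}
(Z,\zeta)\in\RR^{3\times3}\times\RR,\quad \|Z\|\le3,\ \zeta\ge0, & \text{damping},\\
(S_R,S_P)\in\RR^{3\times3}\times\RR^3, & \text{observation},\\
\hat x-x_d(a_k),\quad \hat x\in\SO\times\RR^9,\ \|\hat\Omega\|\le M, & \text{steering}.
\end{cases}
\end{equation}
The constant $M\ge B_d$ is also chosen below, so $\xi=0$ is allowed in every phase. The closed loop error is $\chi=(\tilde x,\xi)$.

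\subsection{Damping Phase}

Samples of the attitude cannot determine an arbitrarily large angular velocity, so the observer first slows the rotation. At $\tau_k$ set $(Z,\zeta)=(0,0)$, and then apply
\begin{equation}\label{eq:brake}
\begin{cases}
Y=R_y-R_d-Z,\qquad \ell=\ell_0+\zeta,\\
\dot Z=\ell Y,\qquad \dot\zeta=\ell^2\|Y\|^2-b\ell\zeta,\\
\T=\T_d+2\ell^2\Upsilon(YR_y^\top),\qquad f=f_d .
\end{cases}
\end{equation}
The set $\{\|Z\|\le3,\ \zeta\ge0\}$ is forward invariant, since $\|R_y-R_d\|<3$ and $\dot\zeta\ge-b\ell\zeta$.

\begin{lem}\label{lem:brake}
There are $b\in(0,1]$, $\ell_0\ge1$, $\nu_1\in(0,\min\{1,j_1\}]$ and $M_0$, depending only on $J_0$, $B_d$ and $h$, with the following property. If $\nu\le\nu_1$, then every solution of \eqref{eq:rot} and \eqref{eq:brake} that starts at a time $t_0$ with $\|Z\|\le3$ and $\zeta\ge0$ exists for all $t\ge t_0$, and
\begin{align}
\|\Omega(t)\|+\ell(t)&\le C\big(\|\Omega(t_0)\|+\ell(t_0)\big), && t\ge t_0,\label{eq:b1}\\
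\|\Omega(t)\|&\le M_0, && t\ge t_0+h/2.\label{eq:b2}
\end{align}
\end{lem}

\begin{proof}
We work on the maximal interval of existence. In this proof the constants $C$, $C_i$, $\gamma$ and $\kappa$ depend only on $J_0$ and $B_d$. In particular, they do not depend on $\ell_0$.

\emph{1) A Lyapunov function in scaled variables.} Let a prime denote $\ell^{-1}d/dt$, and put
\[
E=R-R_d-Z,\qquad \omega=\Omega/\ell,\qquad \Kc=\omega^\top J\omega,\qquad r=\ell'/\ell=\|Y\|^2-b\zeta/\ell .
\]
Then $\|E\|,\|Y\|\le6$, and $|r|\le36$ for every $b\le1$. From \eqref{eq:rot} and \eqref{eq:brake},
\begin{equation}\label{eq:scaled}
E'=-\sk{\omega}R-E+u_1,\qquad J\omega'=\sk{J\omega}\omega+2\Upsilon(ER^\top)-rJ\omega+u_2,
\end{equation}
where $u_1=R-R_y-\dot R_d/\ell$ and $u_2=2\Upsilon(YR_y^\top-ER^\top)+(\T_d+d_1)/\ell^2$. For a suitable $C_0$,
\[
\|u_1\|,\ \|u_2\|,\ \|Y-E\|\le\varepsilon:=C_0(\nu_1+1/\ell_0).
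\]
Let $\Lc_0=\frac12(\Kc+\|E\|^2)$. The coupling terms in \eqref{eq:scaled} cancel by \eqref{eq:id}, and $r\ge\frac12\|E\|^2-\varepsilon^2-b$. Hence
\begin{equation}\label{eq:L0}
\Lc_0'\le-\tfrac12\Kc\|E\|^2+(b+\varepsilon^2)\Kc-\|E\|^2+\varepsilon(\|\omega\|+\|E\|).
\end{equation}
Next put $\eta=R^\top J\omega$ and $q=\Upsilon(R^\top E)$. By \eqref{eq:id}, \eqref{eq:H} and \eqref{eq:scaled},
\[
\eta'=2q-r\eta+R^\top u_2,\qquad q'=-R^\top\omega+\Upsilon(R^\top\sk{\omega}E)-q+\Upsilon(R^\top u_1).
\]
Since $\eta^\top R^\top\omega=\Kc$, Young's inequality gives
\begin{align}
(\eta^\top q)'&\le-\Kc+C\big(\Kc\|E\|+\sqrt{\Kc}\,\|E\|+\|E\|^2+\varepsilon\sqrt{\Kc}+\varepsilon\|E\|\big)\nonumber\\
&\le-\tfrac12\Kc+C_1\big(\Kc\|E\|^2+\|E\|^2+\varepsilon^2\big).\label{eq:cross}
\end{align}
Choose $0<\gamma\le\min\{1,1/(2C_1)\}$ so small that $\gamma|\eta^\top q|\le\Lc_0/2$ for all states, and set
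\[
b=\gamma/8,\qquad \Lc=\Lc_0+\gamma\eta^\top q .
\]
Then
\begin{equation}\label{eq:equiv}
\tfrac14(\Kc+\|E\|^2)\le\Lc\le\tfrac34(\Kc+\|E\|^2).
\end{equation}
The first term of \eqref{eq:L0}, which comes from the growth of $\ell$, absorbs the quartic term of \eqref{eq:cross}. Thus, if $\varepsilon^2\le b$,
\begin{equation}\label{eq:L}
\Lc'\le-\tfrac{\gamma}{4}\Kc-\tfrac12\|E\|^2+\varepsilon(\|\omega\|+\|E\|)+\tfrac12\varepsilon^2\le-2\kappa\Lc+C_2\varepsilon^2
\end{equation}
for some $\kappa,C_2>0$. Take $\nu_1$ small and $\ell_0$ large, so that
\begin{equation}\label{eq:eps}
(2+4C_2/\kappa)\varepsilon^2\le b/4 .
\end{equation}
This implies $\varepsilon^2\le b$ and $C_2\varepsilon^2\le\kappa$. Consequently $\Lc'\le-\kappa\Lc$ whenever $\Lc\ge54$, and the set $\{\Lc\le54\}$ is forward invariant.

\emph{2) The gain catches up with the angular velocity.} Let $[t_0,t_1)$ be the interval, possibly empty, on which $\Lc>54$. There, \eqref{eq:equiv} and $\|E\|\le6$ give $36\le\frac23\Lc\le\Kc\le4\Lc$. Put $A=(\Omega^\top J\Omega)^{1/2}=\ell\sqrt{\Kc}$. Since $|\dot A|\le C\|\T+d_1\|\le C\ell^2$,
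\[
|(\ln A)'|\le C\Lc^{-1/2}\le\frac{2C}{\kappa}\big(\Lc^{-1/2}\big)' .
\]
The function $\Lc^{-1/2}$ takes values in $(0,1)$. Integration therefore gives
\[
A(t_0)/C\le A(t)\le CA(t_0),\qquad t\in[t_0,t_1).
\]
As $\ell\le A/6$, this proves \eqref{eq:b1} on $[t_0,t_1)$. Moreover,
\[
\frac{d}{dt}\sqrt{\Lc}\le-\frac{\kappa}{2}\ell\sqrt{\Lc}\le-\frac{\kappa}{4}A\le-\frac{A(t_0)}{C},\qquad \sqrt{\Lc(t_0)}\le\frac{2A(t_0)}{\ell_0}.
\]
Hence $t_1-t_0\le C_3/\ell_0$, whatever the value of $A(t_0)$. Increase $\ell_0$ so that $C_3/\ell_0\le h/4$.

\emph{3) The gain and the angular velocity decrease together.} For $t\ge t_1$ one has $\Kc\le216$, so $\|\Omega\|\le C\ell$. Define $U=\ell\exp(4\Lc/\kappa)$, which satisfies $\ell\le U\le C_4\ell$. By \eqref{eq:equiv}, $\|Y\|^2\le8\Lc+2\varepsilon^2$. Together with \eqref{eq:L} and \eqref{eq:eps}, this yields
\[
(\ln U)'=r+\frac4\kappa\Lc'\le\frac b4-\frac{b\zeta}{\ell}.
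\]
If $U\ge2C_4\ell_0$, then $\zeta/\ell\ge\frac12$, and so $\dot U\le-bU^2/(4C_4)$. It follows that, for $t>t_1$,
\[
U(t)\le\max\Big\{2C_4\ell_0,\ \min\Big\{U(t_1),\frac{4C_4}{b(t-t_1)}\Big\}\Big\}.
\]
This completes the proof of \eqref{eq:b1}, which excludes finite escape. It also proves \eqref{eq:b2}, because $t\ge t_0+h/2$ implies $t-t_1\ge h/4$.
\end{proof}

\subsection{Observation Phase}

On $[s_k,a_k)$ apply $\T=\T_d$ and $f=f_d$, and hold the samples
\begin{equation}\label{eq:sample}
S_R=R_y(s_k)-R_d(s_k),\qquad S_P=P_y(s_k)-P_d(s_k).
\end{equation}
Define $M=\max\{B_d,\ (j_2M_0+(B_d+1)h)/j_1\}$, which does not depend on $\delta$. By \eqref{eq:H} and \eqref{eq:b2}, a complete damping phase guarantees
\begin{equation}\label{eq:M}
\|\Omega(a_k)\|\le M .
\end{equation}
Let $\Phi_k(t;Q,\omega)$ be the attitude at time $t$ of the nominal solution that is driven by $\T_d$ and has attitude $Q$ and angular velocity $\omega$ at time $a_k$.

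\begin{lem}\label{lem:inj}
There is $\delta\in(0,h/2]$, depending only on $J_0$, $B_d$ and $h$, such that
\[
\|\Phi_k(s_k;Q,\omega_1)-\Phi_k(s_k;Q,\omega_2)\|\ge\delta\|\omega_1-\omega_2\|
\]
for all $k$, all $Q\in\SO$ and all $\|\omega_1\|,\|\omega_2\|\le M$.
\end{lem}

\begin{proof}
Let $(R_i,\Omega_i)$ be the two solutions, and let $\Delta=\omega_1-\omega_2$. By \eqref{eq:H}, both $\Omega_i$ remain in a fixed ball on $[a_k-h,a_k]$, and Euler's equation is Lipschitz on that ball. On $[s_k,a_k]$ we therefore have $\|\Omega_1-\Omega_2-\Delta\|\le C\delta\|\Delta\|$ and $\|R_i-Q\|\le C\delta$, with $C$ independent of $\delta$. Integrating \eqref{eq:rel} gives
\[
\big\|\I-R_1(s_k)^\top R_2(s_k)-\delta Q^\top\sk{\Delta}Q\big\|\le C\delta^2\|\Delta\| .
\]
Thus $\|R_1(s_k)-R_2(s_k)\|\ge\delta(\sqrt2-C\delta)\|\Delta\|$, and it suffices to take $\delta$ small.
\end{proof}

At time $a_k$, the estimate $\hat x=(\hat R,\hat\Omega,\hat P,\hat V)$ is defined by
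\begin{equation}\label{eq:obs}
\begin{aligned}
\hat R&=R_y(a_k),\qquad \hat P=P_y(a_k),\\
\hat\Omega&\in\operatorname*{arg\,min}_{\|\omega\|\le M}\big\|\Phi_k(s_k;\hat R,\omega)-R_d(s_k)-S_R\big\|,\\
\hat V&=V_d(a_k)+\frac1\delta\Big(\hat P-P_d(a_k)-S_P-\int_{s_k}^{a_k}(t-s_k)f_d(t)\big(\Phi_k(t;\hat R,\hat\Omega)-R_d(t)\big)^\top e_3\,dt\Big).
\end{aligned}
\end{equation}
Here and below, ties are broken by any fixed rule.

\begin{thm}\label{thm:obs}
Let Assumption \ref{as:ref} hold and let $\nu\le\nu_1$. Consider the vehicle \eqref{eq:rot}--\eqref{eq:tra} with the measurements \eqref{eq:meas} and the observer \eqref{eq:brake}, \eqref{eq:sample}, \eqref{eq:obs}.
\begin{itemize}
\item[(a)] For $\tau_k\le t'\le t\le a_k$ and any state of the vehicle and the controller at time $t'$,
\begin{equation}\label{eq:growth}
\|\chi(t)\|\le C\big(\|\chi(t')\|+\nu+w\big).
\end{equation}
\item[(b)] For any state at time $\tau_k$,
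\begin{align}
\|\hat R-R(a_k)\|+\|\hat\Omega-\Omega(a_k)\|&\le C\nu,\label{eq:o1}\\
\|\hat P-P(a_k)\|+\|\hat V-V(a_k)\|&\le C\big(\nu\|\chi(\tau_k)\|+\nu+w\big).\label{eq:o2}
\end{align}
In particular, $\hat x=x(a_k)$ if $\nu=w=0$.
\end{itemize}
\end{thm}

\begin{proof}
Lemma \ref{lem:inj}, the triangle inequality and the minimality of $\hat\Omega$ give
\begin{equation}\label{eq:min}
\delta\|\hat\Omega-\omega\|\le2\big\|\Phi_k(s_k;\hat R,\omega)-R_d(s_k)-S_R\big\|\qquad\text{for all }\|\omega\|\le M.
\end{equation}

(a) It suffices to prove \eqref{eq:growth} within each phase and across each reset. In the damping phase let $y=(R-R_d,\Omega-\Omega_d,Z,\zeta)$. By \eqref{eq:b1}, $\|y(t)\|\le C(1+\|y(t')\|)$. If $\|y(t')\|\ge1$, this is a linear bound. Otherwise $y$ remains in a fixed bounded set. On that set, \eqref{eq:rot}, \eqref{eq:brake} and $\|Y\|\le\|y\|+\nu$ give $\|\dot y\|\le C(\|y\|+\nu)$, and Gronwall's inequality applies. In both cases $\|y(t)\|\le C(\|y(t')\|+\nu)$. The translational error is then bounded by \eqref{eq:c2} with $\bar x=x_d$.

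At $s_k$, \eqref{eq:meas} gives $\|(S_R,S_P)\|\le C(\|\tilde x(s_k)\|+\nu+w)$. During the observation phase $\xi$ is constant, and Lemma \ref{lem:comp} applies with $\bar x=x_d$.

At $a_k$, take $\omega=\Omega_d(a_k)$ in \eqref{eq:min}. By \eqref{eq:c1} for two nominal solutions,
\[
\|\hat\Omega-\Omega_d(a_k)\|\le C\big(\|\hat R-R_d(a_k)\|+\|S_R\|\big).
\]
By \eqref{eq:c1} again, a bound of the same form holds for $\|\Phi_k(t;\hat R,\hat\Omega)-R_d(t)\|$ on $[s_k,a_k]$. Substitution in \eqref{eq:obs} gives $\|\hat x-x_d(a_k)\|\le C(\|\tilde x(a_k)\|+\|(S_R,S_P)\|+\nu+w)$, for arbitrary stored values $(S_R,S_P)$.

(b) By \eqref{eq:M}, we may take $\omega=\Omega(a_k)$ in \eqref{eq:min}. Since $\|\hat R-R(a_k)\|\le\nu$, \eqref{eq:c1} gives $\|\Phi_k(s_k;\hat R,\Omega(a_k))-R(s_k)\|\le C\nu$. Also, $R_d(s_k)+S_R=R_y(s_k)$ is within $\nu$ of $R(s_k)$. This proves \eqref{eq:o1}. Another use of \eqref{eq:c1} gives $\|\Phi_k(t;\hat R,\hat\Omega)-R(t)\|\le C\nu$ on $[s_k,a_k]$.

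Integration by parts yields
\[
\delta v(a_k)=p(a_k)-p(s_k)+\int_{s_k}^{a_k}(t-s_k)\ddot p\,dt,
\]
and \eqref{eq:tra} gives $\|\ddot p+f_d(R-R_d)^\top e_3\|\le B_d\nu+w$. Each position sample has error at most $\nu\|p\|+w$. Comparing with \eqref{eq:obs}, and bounding $p$ by part (a), proves \eqref{eq:o2}.
\end{proof}

\section{Observer-based Controller Scheme}\label{sec:ctrl}

In the steering phase, the controller applies the inputs of a nominal trajectory that leads from $\hat x$ to $x_d(\tau_{k+1})$. Its angular velocity and torque will be bounded independently of the position error, so that Lemma \ref{lem:comp} applies with a single constant.

\subsection{Maneuvers}

\begin{lem}\label{lem:att}
Let $(\bar R,\bar\Omega)$ be a nominal attitude trajectory on $[0,L]$ with $\|\bar\Omega\|,\|\bar\T\|\le B$. The constants below may depend on $B$ and $L$.
\begin{itemize}
\item[(a)] Let $Q:[0,L]\to\SO$ have a Lipschitz derivative, with $\|Q-\I\|+\|\dot Q\|+\|\ddot Q\|\le\varrho\le B$. Then $R^*=Q\bar R$ is a nominal attitude trajectory, and
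\begin{equation}\label{eq:att}
\|R^*-\bar R\|+\|\Omega^*-\bar\Omega\|+\|\T^*-\bar\T\|\le C\varrho .
\end{equation}
\item[(b)] Every $(R_0,\Omega_0)$ with $\|\Omega_0\|\le B$ is joined to $(\bar R(L),\bar\Omega(L))$ by a nominal attitude trajectory on $[0,L]$ that satisfies \eqref{eq:att} with $\varrho=\|R_0-\bar R(0)\|+\|\Omega_0-\bar\Omega(0)\|$.
\end{itemize}
\end{lem}

\begin{proof}
Part (a) follows from the boundedness of $\bar\Omega$ and $\dot{\bar\Omega}$ and from the formulas
\[
\Omega^*=Q\bar\Omega-\mathbf{vex}(\dot QQ^\top),\qquad \T^*=J_0\dot\Omega^*-\sk{J_0\Omega^*}\Omega^* .
\]
For (b), choose $\theta$ with $\|\theta\|\le\pi$ and $\exp(\sk{\theta})=R_0\bar R(0)^\top$. Put $z=\Omega_0-R_0\bar R(0)^\top\bar\Omega(0)$ and
\[
Q(s)=\exp\big(-s(1-s/L)^2\sk{z}\big)\exp\big((1-3s^2/L^2+2s^3/L^3)\sk{\theta}\big).
\]
Then $R^*(0)=R_0$, $\Omega^*(0)=\Omega_0$, $Q(L)=\I$ and $\dot Q(L)=0$. By \eqref{eq:dist}, $\|\theta\|+\|z\|\le C\varrho$, and $\varrho\le3+2B$. Hence (a) applies with a larger value of $B$.
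\end{proof}

\begin{lem}\label{lem:trans}
Let Assumptions \ref{as:ref} and \ref{as:pe} hold. For every $t\ge0$ and $G\in\RR^{3\times2}$, there are a thrust $f^*\ge f_d/2$ and a nominal attitude trajectory $(R^*,\Omega^*)$ on $[t,t+h]$, equal to $(R_d,\Omega_d)$ at both ends, such that
\begin{gather}
\int_0^h(f^*n^*-f_dn_d)(t+s)\,\varphi(s)^\top ds=G,\label{eq:G}\\
|f^*-f_d|\le C\|G\|,\qquad \|\Omega^*-\Omega_d\|+\|\T^*-\T_d\|\le C\min\{1,\|G\|\}.\label{eq:Gb}
\end{gather}
\end{lem}

\begin{proof}
All signals are regarded as functions of $s\in[0,h]$. If $G=0$, use the desired attitude and thrust. Otherwise there are three cases.

\emph{Case 1: $\int_0^h f_d\,ds<\mu$.} The set
\[
\Big\{\int_0^hu\,n_d\varphi^\top ds\ :\ u\text{ measurable},\ 0\le u\le1\Big\}\subset\RR^{3\times2}
\]
is convex, and it is compact because the admissible $u$ form a weakly compact subset of $L^2$. Its support function at a unit matrix $X$ is $\int_0^h(n_d^\top X\varphi)_+ds$, which is at least $\mu$ by \eqref{eq:pe}. The set therefore contains the closed ball of radius $\mu$ about zero. Let $u$ be the admissible function of least $L^2$ norm that produces $\mu G/\|G\|$. Take $R^*=R_d$ and $f^*=f_d+\|G\|u/\mu$.

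\emph{Case 2: $\int_0^h f_d\,ds\ge\mu$ and $\|G\|\le G_0$,} with $G_0$ fixed below. Put
\[
\beta(s)=s^2(h-s)^2,\qquad \Gamma=\int_0^hf_d\,\beta\,\varphi\varphi^\top ds .
\]
We first bound $\Gamma$ from below. For unit vectors $c\in\RR^2$, the maximum of $|c^\top\varphi|$ on $[0,h]$ has a positive lower bound. For $\lambda\le\frac12$, an affine function is smaller in modulus than $\lambda$ times its maximum modulus only on a set of length at most $4\lambda h$. Hence there is $c_0>0$, independent of $c$, such that $\beta(c^\top\varphi)^2\ge c_0$ outside a set of length at most $\mu/(2B_d)$. It follows that $c^\top\Gamma c\ge c_0\mu/2$.

Define $u=\beta\,G\Gamma^{-1}\varphi\in\RR^3$. This function and its first two derivatives are bounded by $C\|G\|$, and $u=\dot u=0$ at both ends. Fix $G_0\in(0,1]$ so that $\|G\|\le G_0$ implies $\|u\|\le\frac12$. For $\|y\|\le\frac12$, let $\Pi(y)$ be the rotation of least angle that takes $(e_3+y)/\|e_3+y\|$ to $e_3$. The map $\Pi$ is smooth and $\Pi(0)=\I$. Set
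\[
R^*=\Pi(R_du)R_d,\qquad f^*=f_d\|n_d+u\|\ge f_d/2 .
\]
Then $f^*n^*=f_d(n_d+u)$, which gives \eqref{eq:G}. Since $\dot R_d$ and $\ddot R_d$ are bounded, Lemma \ref{lem:att}(a) gives \eqref{eq:Gb}.

\emph{Case 3: $\int_0^h f_d\,ds\ge\mu$ and $\|G\|>G_0$.} Here the attitude motion does not depend on $G$. Divide $[0,h]$ into $25$ equal pieces, and let $\mathcal S$ be the union of the twelve even-numbered ones. On these pieces hold fixed attitudes whose axes $n^*$ are, in order,
\[
e_1,\ -e_1,\ e_2,\ -e_2,\ e_3,\ -e_3,\ -e_3,\ e_3,\ -e_2,\ e_2,\ -e_1,\ e_1 .
\]
On the odd-numbered pieces, use Lemma \ref{lem:att}(b) to join these attitudes to one another and to $(R_d,\Omega_d)$ at the two ends. Then $\|\Omega^*\|+\|\T^*\|\le C$. On $\mathcal S$, the function $n^*$ has zero mean and is invariant under $s\mapsto h-s$. Therefore
\begin{equation}\label{eq:zero}
\int_{\mathcal S}n^*\varphi^\top ds=0 .
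\end{equation}
Consider the linear map $\Lambda(X)=\int_{\mathcal S}(n^{*\top}X\varphi)\,n^*\varphi^\top ds$ on $\RR^{3\times2}$, which depends only on $h$. If $\Lambda(X)=0$, then $\int_{\mathcal S}(n^{*\top}X\varphi)^2ds=0$. Each affine function $e_i^\top X\varphi$ then vanishes on an interval, so $X=0$. Thus $\Lambda$ is invertible. Set
\[
X=\Lambda^{-1}\Big(G-\int_0^hf_d(n^*-n_d)\varphi^\top ds\Big),\qquad f^*=f_d+\mathbf 1_{\mathcal S}\big(n^{*\top}X\varphi+(1+h)\|X\|\big).
\]
Since $\|\varphi\|\le1+h$, we have $f^*\ge f_d$. Identity \eqref{eq:zero} gives \eqref{eq:G}. Finally, $\|X\|\le C(1+\|G\|)$ and $\|G\|>G_0$ give \eqref{eq:Gb}.
\end{proof}

\subsection{Control Law and Stability}

During the steering phase, $\xi=\hat x-x_d(a_k)$ is held constant. It determines a nominal solution $x^*$ with $x^*(a_k)=\hat x$, as follows. On $[a_k,a_k+h]$, take $f^*=f_d$ and join $(\hat R,\hat\Omega)$ to the desired attitude trajectory by Lemma \ref{lem:att}(b). On $[a_k+h,\tau_{k+1}]$, use Lemma \ref{lem:trans} with
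\begin{equation}\label{eq:Gk}
G=[p^*+hv^*,\ v^*](a_k+h),
\end{equation}
where $p^*=P^*-P_d$ and $v^*=V^*-V_d$. The control law is
\begin{equation}\label{eq:law}
\T=\T^*(t),\qquad f=f^*(t),\qquad t\in[a_k,\tau_{k+1}).
\end{equation}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:ref} and \ref{as:pe} hold. Combine the vehicle \eqref{eq:rot}--\eqref{eq:tra} and the measurements \eqref{eq:meas} with the observer of Section \ref{sec:obs} and the control law \eqref{eq:law}. There are $K\ge1$ and $\nu_0\in(0,1/(2K)]$, depending only on $J_0$, $B_d$, $h$ and $\mu$, with the following property. Let $\nu\le\nu_0$ and $w<\infty$. For every $t_0\ge0$, every vehicle state in $\SO\times\RR^9$ and every controller state in \eqref{eq:xi}, the solution exists on $[t_0,\infty)$, satisfies $f\ge f_d/2$, and obeys
\begin{equation}\label{eq:main}
\|\chi(t)\|\le K\,(K\nu)^{\lfloor(t-t_0)/(6h)\rfloor}\,\|\chi(t_0)\|+K(\nu+w),\qquad t\ge t_0,
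\end{equation}
with the convention $0^0=1$. In particular, if $\nu=w=0$, then $\chi(t)=0$ for $t\ge t_0+6h$, and for every $\lambda>0$,
\begin{equation}\label{eq:uges}
\|\chi(t)\|\le Ke^{6h\lambda}\,e^{-\lambda(t-t_0)}\|\chi(t_0)\|,\qquad t\ge t_0 .
\end{equation}
\end{thm}

\begin{proof}
Let $\nu\le\nu_1$. In the damping phase, the closed loop is measurable in time and locally Lipschitz in the state, and Lemma \ref{lem:brake} excludes finite escape. In the other phases the inputs are bounded functions of time. There are three resets per cycle, so the solution exists and is unique on $[t_0,\infty)$. The inequality $f\ge f_d/2$ holds by construction.

By Lemma \ref{lem:att}(b) and \eqref{eq:c2}, the matrix \eqref{eq:Gk} satisfies $\|G\|\le C\|\xi\|$. Since $\|\hat\Omega\|\le M$, Lemmas \ref{lem:att} and \ref{lem:trans} give
\begin{equation}\label{eq:plan}
\|\T^*-\T_d\|+|f^*-f_d|\le C\|\xi\|,\qquad \|\Omega^*\|+\|\T^*\|\le C
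\end{equation}
throughout the steering phase. By \eqref{eq:moment}, \eqref{eq:G} and \eqref{eq:Gk},
\begin{equation}\label{eq:end}
x^*(\tau_{k+1})=x_d(\tau_{k+1}).
\end{equation}

First apply Lemma \ref{lem:comp} in the steering phase with $\bar x=x_d$, and use \eqref{eq:plan}. The reset at $\tau_{k+1}$ sets $\xi=0$ and does not increase $\|\chi\|$. Together with Theorem \ref{thm:obs}(a), this gives a constant $C_5\ge1$ such that
\begin{equation}\label{eq:within}
\|\chi(t)\|\le C_5\big(\|\chi(t')\|+\nu+w\big),\qquad \tau_k\le t'\le t\le\tau_{k+1},
\end{equation}
for any state at time $t'$.

Next consider a complete cycle, and apply Lemma \ref{lem:comp} with $\bar x=x^*$ and $t'=a_k$. Both solutions have the same inputs, and the constant is uniform by \eqref{eq:plan}. From \eqref{eq:o1} and \eqref{eq:c1}, $\sup\rho\le C\nu$. From \eqref{eq:plan} and \eqref{eq:within}, $\sup f^*\le C(1+\|\chi(\tau_k)\|+w)$. Then \eqref{eq:o2}, \eqref{eq:c2} and $\nu\le1$ give $\sup\sigma\le C(\nu\|\chi(\tau_k)\|+\nu+w)$. In view of \eqref{eq:end} and $\xi(\tau_{k+1})=0$, after enlarging $C_5$,
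\begin{equation}\label{eq:cycle}
\|\chi(\tau_{k+1})\|\le C_5\nu\|\chi(\tau_k)\|+C_5(\nu+w).
\end{equation}

Set $K=4C_5^2$ and $\nu_0=\min\{\nu_1,1/(2K)\}$, so that $C_5\nu\le\frac12$ for $\nu\le\nu_0$. Let $i$ be the number of complete cycles in $[t_0,t]$. Use \eqref{eq:cycle} on these cycles and \eqref{eq:within} on the at most two remaining pieces. This yields
\[
\|\chi(t)\|\le C_5^2(C_5\nu)^i\|\chi(t_0)\|+4C_5^2(\nu+w).
\]
Every interval of length $6h$ contains a complete cycle, so $i\ge\lfloor(t-t_0)/(6h)\rfloor$. This proves \eqref{eq:main}, and \eqref{eq:uges} follows.
\end{proof}

By Remark \ref{rem:flat}, the settling time $6h$ can be prescribed freely when $\inf f_d>0$. In that case the applied thrust is also bounded away from zero.

\subsection{Necessity of the Excitation Condition}

\begin{thm}\label{thm:nec}
Under Assumption \ref{as:ref}, the following statements are equivalent.
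\begin{itemize}
\item[(i)] There are $K,\lambda,\varrho>0$ such that, for every $t_0\ge0$ and every initial state with $\|\tilde x(t_0)\|\le\varrho$, some locally integrable inputs with $f\ge0$ produce a nominal solution satisfying $\|\tilde x(t)\|\le Ke^{-\lambda(t-t_0)}\|\tilde x(t_0)\|$ for all $t\ge t_0$.
\item[(ii)] Assumption \ref{as:pe} holds.
\item[(iii)] For some $h>0$, a controller that measures only the pose has the properties stated in Theorem \ref{thm:main}.
\end{itemize}
\end{thm}

\begin{proof}
Theorem \ref{thm:main} shows that (ii) implies (iii). Taking $\nu=w=0$ and $\xi(t_0)=0$ shows that (iii) implies (i).

Assume (i), and choose $h$ with $K(2+h)e^{-\lambda h}\le\frac12$. Suppose that no $\mu>0$ satisfies \eqref{eq:pe} for this $h$. Then there are times $t_j$ and unit matrices $X_j$ such that
\[
\mu_j:=\int_0^hf_d(t_j+s)\,ds\to0,\qquad \int_0^h(\psi_j)_+ds\to0,\qquad \psi_j(s):=n_d(t_j+s)^\top X_j\varphi(s).
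\]
The functions $\psi_j$ have a common Lipschitz constant. Hence $\theta_j:=\max_{[0,h]}(\psi_j)_+\to0$.

Fix a small $\varepsilon>0$. Below, $C$ may depend on $K$, but not on $j$ or $\varepsilon$. Start at $t_j$ with no rotational error and with $[p+hv,\ v]=\varepsilon X_j$, so that $\|\tilde x(t_j)\|\le(2+h)\varepsilon$. The solution provided by (i) satisfies $\|\tilde x\|\le C\varepsilon$ and $\|\tilde x(t_j+h)\|\le\varepsilon/2$. Take the inner product of \eqref{eq:moment} with $X_j$. Since $f\ge0$ and $\|n-n_d\|\le C\varepsilon$,
\begin{equation}\label{eq:nec}
\frac\varepsilon2\le\int_0^h(fn-f_dn_d)^\top X_j\varphi\,ds\le(\theta_j+C\varepsilon)\int_0^hf\,ds+(1+h)\mu_j .
\end{equation}

It remains to bound the total thrust. Divide the window into $\lceil4hB_d\rceil$ equal pieces. On each piece, $n_d$ stays within $\frac14$ of its initial value $n_0$. For small $\varepsilon$, it follows that $n_0^\top n\ge\frac12$ there. Multiply $fn=f_dn_d-\dot v$ by $n_0^\top$, integrate, and sum over the pieces. This gives
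\[
\int_0^hf\,ds\le2\mu_j+C\varepsilon .
\]
Substituting in \eqref{eq:nec} and letting $j\to\infty$ yields $\varepsilon/2\le C\varepsilon^2$, which is false for small $\varepsilon$. Hence (ii) holds.
\end{proof}

\subsection{Input Bounds}

The inputs in Theorem \ref{thm:main} grow with the initial error. The next statement shows that such growth is needed for any bound of the type \eqref{eq:uges}.

\begin{prop}\label{prop:growth}
Let Assumption \ref{as:ref} hold and let $\nu=w=0$. Consider any controller with a fixed initial state. Suppose that there are $K,\lambda>0$ such that all solutions with $R(0)=R_d(0)$ and $P(0)=P_d(0)$ satisfy
\[
\|\tilde x(t)\|\le Ke^{-\lambda t}(1+\|\tilde x(0)\|),\qquad t\ge0 .
\]
Then neither of the following holds uniformly over these solutions.
\begin{itemize}
\item[(a)] The thrust is bounded.
\item[(b)] For every $T>0$ there are a constant $c$ and a nondecreasing function $\alpha$ such that, for $t\le T$, $|f(t)|\le c(1+\sup_{[0,t]}\|P\|)$ and $\|\T(t)\|\le\alpha(\sup_{[0,t]}\|P\|)$.
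\end{itemize}
\end{prop}

\begin{proof}
Choose $T$ with $Ke^{-\lambda T}\le j_1/(2j_2)$, which is less than $\frac12$. If $|f|\le F$, then $\|v(T)\|\ge\|v(0)\|-(F+B_d)T$. Letting $\|v(0)\|\to\infty$ with $\Omega(0)$ fixed gives a contradiction.

If (b) holds, fix $V(0)$. By \eqref{eq:tra} and Gronwall's inequality, $P$ is bounded on $[0,T]$ independently of $\Omega(0)$, and hence so is $\T$. By \eqref{eq:H}, $\|\Omega(T)\|\ge(j_1/j_2)\|\Omega(0)\|-c'$ with $c'$ independent of $\Omega(0)$. Letting $\|\Omega(0)\|\to\infty$ gives a contradiction.
\end{proof}

The thrust in \cite{hashim} is bounded by construction, and the proof of (a) uses only the linear velocity error. Thus the exponential estimate of \cite[Theorem 2]{hashim} cannot hold with constants independent of the initial state. Part (b) explains the term $\ell^2\|Y\|^2$ in \eqref{eq:brake}: the bounded signal $R_y$ must be able to produce an arbitrarily large torque in a bounded time. If a bounded thrust is required, the following guarantee remains available.

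\begin{cor}\label{cor:sat}
Let Assumptions \ref{as:ref} and \ref{as:pe} hold, and let $\vartheta>0$. Replace each column of $G$ in \eqref{eq:Gk} by its projection onto the ball of radius $\varsigma$ about zero. For sufficiently small $\varsigma>0$, one has $f_d/2\le f\le f_d+\vartheta$. Moreover, there is $K$ such that, for $\nu=w=0$ and every initial state, with $\varrho=\|\chi(t_0)\|$,
\[
\|\chi(t)\|\le K(\varrho+\varrho^2)\quad\text{for }t\ge t_0,\qquad \chi(t)=0\quad\text{for }t\ge t_0+K(1+\varrho^2).
\]
Thus the origin is globally finite-time stable, and it is exponentially stable at every rate on each bounded set of initial errors.
\end{cor}

\begin{proof}
The thrust bounds follow from Lemma \ref{lem:trans}. In the rest of the proof, constants may depend on $\varsigma$. The projection does not increase $\|G\|$, so \eqref{eq:within} remains valid. In a complete cycle the estimate is exact and the plan ends at $(R_d,\Omega_d)$. Hence the rotational error is zero at the end of every complete cycle.

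In each cycle after the first complete one, the desired inputs are therefore applied until $a_k+h$. Writing $p_k=p(\tau_k)$ and $v_k=v(\tau_k)$, we obtain $G=[p_k+3hv_k,\ v_k]$ before projection. By \eqref{eq:moment},
\[
\|v_{k+1}\|=(\|v_k\|-\varsigma)_+,\qquad \|p_{k+1}\|=(\|p_k+3hv_k\|-\varsigma)_+ .
\]
This recursion starts from values at most $C\varrho$. So $v_k$ vanishes after at most $1+C\varrho$ cycles, during which $\|p_k\|\le C(\varrho+\varrho^2)$. Then $p_k$ decreases to zero in at most $1+C(\varrho+\varrho^2)$ further cycles. Inequality \eqref{eq:within} covers the intermediate times.
\end{proof}

\section{Implementation Steps}\label{sec:impl}

The controller uses the desired trajectory at most $2h$ ahead of the current time. It operates as follows.

\textbf{Step 1.} (Parameters) Choose $h$ and $\mu$ satisfying \eqref{eq:pe}. Then choose $b$ and $\ell_0$ by Lemma \ref{lem:brake}, followed by $M$, by $\delta$ from Lemma \ref{lem:inj}, and by $G_0$ from Lemma \ref{lem:trans}.

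\textbf{Step 2.} (Damping) At $\tau_k$, clear $(Z,\zeta)$ and run \eqref{eq:brake} until $s_k$.

\textbf{Step 3.} (Sampling) Store \eqref{eq:sample} and apply $(\T_d,f_d)$ until $a_k$.

\textbf{Step 4.} (Estimation) Compute $\hat x$ from \eqref{eq:obs}. This requires one least-squares problem in three unknowns.

\textbf{Step 5.} (Attitude correction) Apply the maneuver of Lemma \ref{lem:att}(b), with $f=f_d$, until $a_k+h$.

\textbf{Step 6.} (Position correction) Form $G$ from \eqref{eq:Gk}, and project its columns if the thrust is limited. Apply the maneuver of Lemma \ref{lem:trans} until $\tau_{k+1}$. Increase $k$ and return to Step 2.

\section{Conclusion}\label{sec:con}

For desired trajectories with bounded angular velocity and inputs, condition \eqref{eq:pe} determines exactly when a VTOL-UAV with nonnegative thrust and otherwise unlimited inputs can track uniformly exponentially. Whenever it holds, pose measurements suffice for global fixed-time tracking with a linear overshoot, and the perturbed loop satisfies the input-to-state bound \eqref{eq:main} for small $\nu$.

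The results are theoretical, and no simulation or flight test is reported. The constants are conservative, the inputs are discontinuous in time, and large position errors trigger aggressive rotations unless the projection of Corollary \ref{cor:sat} is used. Large attitude noise is not covered. Unlike the state feedback in \cite{martins}, the design does not limit the torque. By Proposition \ref{prop:growth}, a design that limits both inputs cannot have a uniform global exponential bound.

\end{document}
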